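# Pooling Small Batches Without Distributional Assumptions: The Exact Price of Estimated Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential experiments often pool batch estimates using inverse-variance weights computed from the same batches. When batches are many and small, the pooled estimate can be inconsistent. We ask how much of the precision of oracle weighting can be recovered when batches of fixed size $n$ share an average treatment effect and nothing else is assumed. We derive the efficiency bound at constant-effect references. Under independent assignment it is governed by the error of predicting one outcome from the rest of its batch, and a leave-one-out estimator attains it. For Gaussian outcomes with a known baseline, the best guaranteed efficiency over all designs is exactly $(n-5)/(n-3)$, compared with the classical $(n-2)/n$ available when normality is assumed. With an unknown baseline and $d$ covariates, a positive guarantee exists if and only if $n\ge d+7$. Under a kurtosis bound $\kappa$ alone, there is a sharp threshold in $n$, logarithmic in the ratio of batch variances. Below it the guaranteed efficiency tends to zero. Above it, estimating the weights costs asymptotically $\kappa-1$ units per batch.

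## 1 Introduction

An experiment that runs in batches produces estimates of unequal quality. Sites differ, cohorts drift, and the available covariates explain more in some batches than in others. Weighting each batch by its true precision would be ideal, but that precision has to be estimated.

The DARTS procedure of Husar and Volfovsky [1] is a recent example. In each of $T$ batches of $n$ units it buys some covariates, rerandomizes, adjusts by regression, and weights the result by its inverse estimated variance. Its coverage theorem assumes consistent weights, and its regression bias is controlled when $T=o(n)$.

Some restriction of this kind is needed. Take no covariates, zero control outcomes, exponential treated outcomes with mean $\tau$, and $n/2\ge4$ units per arm. The treated mean $\bar Y$ is independent of the sample coefficient of variation. As $T\to\infty$, the pooled estimate therefore converges to
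$$
\mathbb E[\bar Y^{-1}]\big/\mathbb E[\bar Y^{-2}]=(1-4/n)\,\tau .
$$
Equal weights remove this bias but can lose almost all of the precision. We therefore ask: *with the batch size fixed, what is the most precise way to pool batches that does not rely on the shape of the outcome distribution?* Three lines of work bear on this question.

**The common-mean problem.** Suppose many Gaussian samples of size $n$ share a mean and have unrelated variances. Inverse sample-variance weights have efficiency $(n-5)/(n-3)$, and a likelihood-based equation improves this to $(n-2)/n$ [2–4]. Efficient estimation under an unknown distribution of variances is treated in [5, 6]. That theory keeps a parametric model within each sample. We let each sample have its own unrestricted law.

**Estimated weights.** Carroll and Cline [7] show that weights based on few replicates can cause inconsistency under asymmetric errors. Guerre and Wang [8] study the effect of estimated weights when both the number and the size of the groups diverge. These results concern particular estimators. We seek the optimum over all estimators at a fixed group size.

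**Leave-one-out constructions.** Leaving a unit out of its own regression adjustment removes bias in randomized experiments [9, 10]. Hoeffding [11] proved that symmetric unbiased estimators of zero under moment restrictions have a leave-one-out form, and that idea underlies our lower bound. Our weights have the form of Chamberlain's optimal instruments [12], with the rest of the batch as the conditioning variable. To our knowledge, the resulting efficiency bound and batch-size thresholds are new.

**Contributions.** **First**, we prove a lower bound that covers adaptive covariate acquisition and adaptive assignment (Theorem 1). **Second**, we give one estimator that is valid at every fixed batch size and attains the bound under independent assignment (Theorem 2). **Third**, we compute its exact guarantee for Gaussian outcomes (Theorem 3). The classical value $(n-5)/(n-3)$ turns out to be optimal once normality is not assumed. **Fourth**, we find the sharp batch-size threshold and the leading cost under bounded kurtosis (Theorem 4).

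## 2 Sequential trial with small batches

**Populations and environments.** A *population* $P$ is a law of $(X,Y(0),Y(1))$ with $X\in\mathbb R^d$, $d\ge0$. An *environment* $G$ is a distribution over populations that all have the same effect $\tau=\tau(G)=\mathbb E_P[Y(1)-Y(0)]$. Each batch independently draws an unobserved $P\sim G$ and then $n\ge2$ i.i.d. units from $P$.

We code treatment by $Z_i=+1$ and control by $Z_i=-1$, and write $Y_i$ for the observed outcome. Put
$$
O_i=(X_i,Z_i,Y_i),\qquad U_i=Y_i-\tau Z_i/2,\qquad V_i=(X_i,U_i).
$$
For a unit assigned by a fair coin, let $m_P(X)=\mathbb E_P[U\mid X]$ and $\sigma_P^2=\mathbb E_P(U-m_P(X))^2$. An environment is *nondegenerate* if $\inf_P\sigma_P^2>0$ and $\sup_P\mathbb E_PY^4<\infty$ over its populations.

A *reference* is a nondegenerate environment with two further properties:

- **(R1)** In each population, $V$ has the same law in both arms, as it does under a constant effect.
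- **(R2)** These laws of $V$ all have the same null sets.

A reference is *sign-symmetric* if $(X,U)$ and $(X,-U)$ have the same law in each population.

**Procedures.** A procedure chooses which covariates to measure and then the assignment vector $Z$. It may use earlier batches, the covariates measured in the current batch, and independent randomness. After $T$ batches it reports $\hat\tau$.

Let $\Lambda$ bound the largest eigenvalue of $\mathbb E[ZZ^\top\mid\text{covariates, past}]$. Independent fair *coin flips* have $\Lambda=1$. Balanced *complete randomization* has $\Lambda=n/(n-1)$. Every procedure, including DARTS, admits $\Lambda=n$.

**Distribution-free risk.** We evaluate a procedure at a reference while requiring it to work at all nearby environments, including those with skewed outcomes and heterogeneous effects. Call $G'$ *$\rho$-close* to $G$ if, under coin flips, the law of $(O_1,\dots,O_n)$ under $G'$ has density in $[1-\rho,1+\rho]$ relative to its law under $G$. The local asymptotic risk of a procedure is
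$$
\mathcal R(G)=\sup_{K,M}\ \limsup_{T\to\infty}\ \sup_{G'\ (K/\sqrt T)\text{-close to }G}\ \mathbb E_{G'}\min\{T(\hat\tau-\tau(G'))^2,\,M\}.
$$

**Leave-one-out precision.** Under coin flips, define
$$
f^*=\mathbb E[U_1\mid X_1,O_{-1}],\qquad v=\mathbb E[(U_1-f^*)^2\mid O_{-1}],\qquad I(G)=\frac n4\,\mathbb E\Big[\frac1v\Big], \tag{1}
$$
where $O_{-1}$ denotes the other units in the batch. Conditioning further on $P$ shows that $v\ge\mathbb E[\sigma_P^2\mid O_{-1}]$. At a reference, $Z$ is independent of $(P,V)$, so $O_{-1}$ may be replaced by $V_{-1}$.

**Theorem 1 (Efficiency bound).** *At every reference $G$, every procedure satisfies*
$$
\mathcal R(G)\ge\frac1{\Lambda I(G)}.
$$
*If $G$ is sign-symmetric, then $\mathcal R(G)\ge1/I(G)$ whatever the design.*

The proof is in Appendix A.1. For any fixed $\eta>0$, it can be carried out using only populations whose densities in each arm are within a factor $1\pm2\eta$ of those in $G$. Thus arbitrarily slight doubt about the shape of the outcome law incurs the full price.

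**Combining batch estimates.** A *rule* is a predictor $f(X_i,O_{-i})$ together with a weight $a(O_{-i})\ge0$. Write $f_i$ and $a_i$ for their values at unit $i$. Under coin flips, every population satisfies
$$
\mathbb E_P\big[a_i\{2Z_i(Y_i-f_i)-\tau\}\mid O_{-i}\big]=0. \tag{2}
$$
We choose rules by the loss $L(f,a)=\mathbb E[a_1^2(U_1-f_1)^2-2a_1]$. Since $\mathbb E[(U_1-f_1)(U_1-f^*)\mid O_{-1}]=v$, every rule with finite loss satisfies
$$
L(f,a)+\mathbb E[1/v]=\mathbb E\Big[\Big\{a_1(U_1-f_1)-\frac{U_1-f^*}{v}\Big\}^2\Big]\ \ge\ \mathbb E\big[v(a_1-1/v)^2\big]. \tag{3}
$$
In particular, $\mathbb E[1/v]=\sup_{f,a}\{-L(f,a)\}$.

Enumerate the rules in which $f$ and $a>0$ are rational-valued step functions on a dyadic grid, constant outside a box. Let $M_k\ge1$ be a nondecreasing bound on $|f|$ and $a$ for the first $k$ rules. Choose $k_t\uparrow\infty$ so slowly that $k_tM_{k_t}^4/\sqrt t\to0$.

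> **Algorithm 1 (Leave-one-out pooling).** For $t=1,\dots,T$:
>
> 1. Let $\tilde\tau$ be the average of $2ZY$ over earlier batches.
> 2. Among the first $k_t$ rules, select the one with least empirical loss on earlier batches, using $\tilde\tau$ in place of $\tau$. For $t=1$, use the first rule.
> 3. Assign by coin flips. Record $a_{ti}$ and $W_{ti}=2Z_{ti}(Y_{ti}-f_{ti})$.
>
> Return
> $$\hat\tau=\frac{\sum_{t,i}a_{ti}W_{ti}}{\sum_{t,i}a_{ti}},\qquad \widehat{\rm se}^2=\frac{\sum_t\{\sum_ia_{ti}(W_{ti}-\hat\tau)\}^2}{(\sum_{t,i}a_{ti})^2}.$$

Under complete randomization, match treated and control units uniformly at random and order each pair $(i,j)$ at random. Treat the pair as one unit with sign $Z_i$, covariates $(X_i,X_j)$ and outcome $(Y_i-Y_j)/2$. Rules may use all data from the other pairs. Let $v_{\rm pair}$ be the corresponding version of $v$.

**Theorem 2 (Validity and attainment).** *Fix $n$ and let $T\to\infty$. At every nondegenerate environment, Algorithm 1 satisfies*
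$$(\hat\tau-\tau)/\widehat{\rm se}\xrightarrow{d}N(0,1).$$
*At every reference, it has $\mathcal R(G)=1/I(G)$. The same statements hold for the paired version under complete randomization, with $I(G)$ replaced by $I_{\rm pair}(G)=\frac n8\mathbb E[1/v_{\rm pair}]$.*

The proof is in Appendix A.2. Validity requires neither (R1) nor (R2).

## 3 Recovering oracle precision

### 3.1 Problem formulation

An oracle that knows $m_P$ and $\sigma_P$ for every batch obtains precision $I_{\rm or}(G)=\frac n4\mathbb E[\sigma_P^{-2}]$ per batch. For a class $\mathcal C$ of populations, the best guaranteed efficiency is
$$
e(\mathcal C)=\sup_{\text{procedures}}\ \inf_{\text{references }G\text{ on }\mathcal C}\ \frac{1}{\mathcal R(G)\,I_{\rm or}(G)}.
$$
We write $e_{\rm coin}$ or $e_{\rm CR}$ when the design is restricted to coin flips or complete randomization. The class $\mathcal C$ specifies where efficiency is evaluated. The nearby environments in $\mathcal R(G)$ remain unrestricted.

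Let $d\tilde G\propto\sigma_P^{-2}\,dG$. Conditioning on $P$ in the definition of $L$ and using (3) gives
$$
1-\frac{I(G)}{I_{\rm or}(G)}=\inf_{f,a}\int\mathbb E_P\big[(1-\sigma_P^2a)^2+\sigma_P^2a^2(f-m_P(X_1))^2\big]\,d\tilde G(P). \tag{4}
$$
The lost efficiency is thus the Bayes risk of estimating a batch's precision and regression function from $n-1$ units. Since a rule may ignore units, $I/I_{\rm or}$ is nondecreasing in $n$.

### 3.2 Gaussian outcomes

Fix a covariate law with a density and finite fourth moments, and let $\tilde X=(1,X^\top)^\top$. Let $\mathcal N$ consist of the populations with this covariate law and $U\mid X\sim N(\beta^\top\tilde X,\sigma^2)$ in both arms. Both $\beta$ and $\sigma$ may vary across batches. Let $\mathcal N_0$ be the subclass with $\beta=0$.

Define
$$
\gamma=\mathbb E\frac1{1+\operatorname{tr}(\Sigma A^{-1})},\qquad
\gamma'=\mathbb E\frac1{1+\operatorname{tr}(\operatorname{Cov}(X)B^{-1})}.
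$$
Here $\Sigma=\mathbb E\tilde X\tilde X^\top$, $A=\sum_{j=2}^n\tilde X_j\tilde X_j^\top$, and $B$ is the centered scatter matrix of $n-2$ covariate vectors. For $d=0$, $\gamma=(n-1)/n$ and $\gamma'=1$.

**Theorem 3 (Gaussian efficiency).**

*(a) For $n\le5$, $e(\mathcal N_0)=0$. For $n\ge6$,*
$$e(\mathcal N_0)=e_{\rm coin}(\mathcal N_0)=\frac{n-5}{n-3}.$$

*(b) For $n\le d+6$, $e(\mathcal N)=0$. For $n\ge d+7$,*
$$e_{\rm coin}(\mathcal N)=\gamma\,\frac{n-d-6}{n-d-4}>0.$$

*(c) For even $n\ge d+8$,*
$$\gamma'\,\frac{n-d-7}{n-d-5}\ \le\ e_{\rm CR}(\mathcal N)\ \le\ \frac{n\gamma}{n-1}\cdot\frac{n-d-6}{n-d-4}.$$

The proof is in Appendix A.3.

Part (a) also solves the distribution-free common-mean problem. A trial yields common-mean data through $W=2ZY$. Conversely, common-mean data $W$ yield a trial through $Y=ZW/2$ with artificial coin flips. The classical improvement from $(n-5)/(n-3)$ to $(n-2)/n$ therefore depends entirely on trusting the shape of the error law.

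### 3.3 Bounded kurtosis

Take $d=0$ and $\kappa>1$. Let $\mathcal B(\kappa,R)$ contain the populations in which $U$ has variance in $[1,R]$ and kurtosis at most $\kappa$. Put
$$
p_\kappa=\frac12\Big(1+\sqrt{\frac{\kappa-1}{\kappa+3}}\Big),\qquad n^*(R)=\frac{2\log R}{\log(1/p_\kappa)}.
$$

**Theorem 4 (Sharp batch-size threshold).** *Fix $\kappa$. Let $n\to\infty$ through even values, with $R=R_n\ge2$, and write $\mathcal B=\mathcal B(\kappa,R)$.*

*(a) If $\limsup n/n^*(R)<1$, then $e(\mathcal B)\to0$.*

*(b) If $\liminf n/n^*(R)>1$, then both $e(\mathcal B)$ and $e_{\rm CR}(\mathcal B)$ equal*
$$1-\frac{\kappa-1+o(1)}{n}.$$

The proof is in Appendix A.4. Below the threshold, a noisy batch looks quiet on $n-1$ units often enough that its remaining unit ruins the weighted average.

### 3.4 Practical considerations

**Batch size.** The batch size need not grow with the number of batches. What matters is the number of covariates, the tails of the outcomes, and the spread of the batch variances. If all batches come from one population, then $v=\sigma_P^2$ and Algorithm 1 attains oracle precision.

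**Covariate acquisition.** Identity (2) holds conditionally on the past when the measured set is chosen from earlier batches. Suppose $|f|\le M$, $1/M\le a\le M$, and second moments are uniformly bounded. Then the numerator of $\hat\tau-\tau$ is a martingale with variance $O(T)$, and the denominator is at least $nT/M$. The mean squared error is $O(1/T)$ under any such acquisition policy. Moreover, $-\frac n4L$ is an estimable reward whose maximum over rules is the precision $I(G)$ that the measured set can deliver.

## 4 Numerical illustration

Table 1 evaluates Theorem 3 without covariates. No simulation is involved.

For comparison we use the normal-theory estimating function $Z^\top\hat\epsilon/\|\hat\epsilon\|^2$ in the style of [2]. Here $\hat\epsilon$ is the residual vector of $U$, with $k$ degrees of freedom. This function has variance $1/\{\sigma^2(k-2)\}$ and covariance $1/(2\sigma^2)$ with the score for $\tau$. Its sandwich efficiency is therefore $(k-2)/n$, where $k=n$ for $\mathcal N_0$ and $k=n-1$ for $\mathcal N$.

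| $n$ | Normal theory, $\mathcal N_0$ | $e(\mathcal N_0)$ | Normal theory, $\mathcal N$ | $e_{\rm coin}(\mathcal N)$ | $e_{\rm CR}(\mathcal N)$ |
|---|---|---|---|---|---|
| 4 | 0.500 | 0 | 0.250 | 0 | 0 |
| 6 | 0.667 | 0.333 | 0.500 | 0 | 0 |
| 8 | 0.750 | 0.600 | 0.625 | 0.438 | 0.333–0.500 |
| 12 | 0.833 | 0.778 | 0.750 | 0.688 | 0.714–0.750 |
| 20 | 0.900 | 0.882 | 0.850 | 0.831 | 0.867–0.875 |
| 100 | 0.980 | 0.979 | 0.970 | 0.969 | 0.979 |

*Table 1: Guaranteed fraction of oracle precision. The normal-theory columns use coin flips.*

The threshold in Theorem 4 is about $8.4\log R$ for $\kappa=3$ and $20.8\log R$ for $\kappa=9$.

## 5 Limitations and discussion

### 5.1 Limitations

All efficiency statements let $T\to\infty$ first. The enumeration in Algorithm 1 is chosen for generality and may converge slowly.

The bound is computed at references satisfying (R1) and (R2). Elsewhere we prove that the estimator is valid, but not that it is efficient.

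For complete randomization, Theorem 3(c) leaves a gap. Our lower bounds cover rerandomization, but we do not construct an efficient estimator for that design.

### 5.2 Discussion and future work

Leave-one-out weighting is a simple way to avoid bias, and Theorem 1 shows that under coin flips no more elaborate correction can improve on it. The main remaining question is the optimal design when regression coefficients vary across batches. Balancing covariates may recover part of the factor $\gamma$, although no design can lower the requirement $n\ge d+7$.

## A Technical appendices

We use the van Trees inequality [13]. Consider a smooth one-parameter family with Fisher information $\mathcal I(s)$, and a smooth prior density on a compact interval that vanishes at the endpoints and has Fisher information $J$. Every estimator of a smooth function $\psi(s)$ satisfies
$$
\mathbb E(\hat\psi-\psi(s))^2\ge\frac{(\mathbb E\psi'(s))^2}{\mathbb E\mathcal I(s)+J}.
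$$
The squared-cosine prior on $[-\rho,\rho]$ has $J=\pi^2/\rho^2$.

### A.1 Proof of Theorem 1

Subtracting $\tau Z_i/2$ from the outcomes, we may assume $\tau(G)=0$. We also write $P$ for the law of $V$ in a population. Norms and inner products refer to one batch under $G$ and coin flips. Set
$$
r_i=\frac{U_i-f_i^*}{v_i},\qquad \ell^*=\frac12\sum_iZ_ir_i .
$$
We construct a family of environments with effect $s$ whose score is close to $\ell^*$.

**Step 1: perturbations.** Let $u_0,u_1$ be functions of $V$, depending measurably on $P$, with
$$\mathbb E_Pu_0=0,\qquad \mathbb E_P[u_1\mid X]=0,\qquad |u_0|+|u_1|\le1.$$
The laws $(1+u_0\pm u_1)P$ have the same $X$-marginal. They are therefore the two arms of a population, and its effect is $2\mathbb E_P[u_1U]$.

With $\epsilon=U-m_P(X)$, define
$$
w=\frac{\operatorname{sgn}\epsilon-\mathbb E_P[\operatorname{sgn}\epsilon\mid X]}{2\,\mathbb E_P|\epsilon|}.
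$$
Then $\mathbb E_P[w\mid X]=0$ and $\mathbb E_P[wU]=1/2$. Hölder's inequality gives $\mathbb E_P|\epsilon|\ge\sigma_P^3/(\mathbb E_P\epsilon^4)^{1/2}$, so $w$ is bounded uniformly in $P$. Put $\ell_w=\mathbb E[\sum_iZ_iw(V_i)\mid Z,V]$.

Fix $\eta\in(0,1/2)$. A *contamination* $Q$ draws $P$ from $G$ conditioned on a set $D$ of positive probability. It then perturbs $P$ as above, with $|u_0|+|u_1|\le\eta$ and $\mathbb E_P[u_1U]=0$. All its populations have effect zero. Its batch likelihood ratio is the bounded function
$$
1+\ell_Q=\frac1{G(D)}\,\mathbb E\Big[\mathbf 1_D(P)\prod_i\{1+u_0(V_i)+Z_iu_1(V_i)\}\,\Big|\,Z,V\Big].
$$
Let $\mathcal H$ be the closed linear span of the functions $\ell_Q$.

**Step 2: $\ell^*-\ell_w$ belongs to $\mathcal H$.** Let $\phi$ be the component of $\ell^*-\ell_w$ orthogonal to $\mathcal H$. It has mean zero and is invariant under permutations of the units, because $\ell^*$, $\ell_w$ and all $\ell_Q$ have these properties. It suffices to prove $\langle\phi,\ell^*-\ell_w\rangle=0$.

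Put $\phi_1=\mathbb E[Z_1\phi\mid V]$, which is symmetric in $V_2,\dots,V_n$. Since $D$ is arbitrary, orthogonality to $\mathcal H$ gives
$$\mathbb E_P\Big[\phi\prod_i\{1+u_0(V_i)+Z_iu_1(V_i)\}\Big]=0\quad\text{for almost every }P.$$
Replace $u_1$ by $su_1$ for rational $s\in[0,1]$. The left side is a polynomial in $s$, and its linear coefficient gives
$$
\mathbb E_P\Big[\phi_1u_1(V_1)\prod_{j\ge2}(1+u_0(V_j))\Big]=0.
$$
For bounded $g$ and small rational $s$, take $1+u_0=(1+sg)/(1+s\mathbb E_Pg)$. Clearing denominators and taking the top coefficient in $s$ yields $\mathbb E_P[\phi_1u_1(V_1)\prod_{j\ge2}g(V_j)]=0$. By symmetry and polarization, the same holds with a different bounded function in each factor. Hence
$$
\mathbb E[\phi_1u_1(V_1)\mid P,V_{-1}]=0\quad\text{almost surely}. \tag{5}
$$
By rescaling, (5) holds for every uniformly bounded $u_1$ with $\mathbb E_P[u_1\mid X]=0$ and $\mathbb E_P[u_1U]=0$.

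Define $b=2\,\mathbb E[\phi_1w(V_1)\mid P,V_{-1}]$. For an indicator function $h$, put $\tilde h=h-\mathbb E_P[h\mid X]$ and apply (5) to $u_1=\tilde h-2\mathbb E_P[\tilde hU]\,w$. This gives
$$
\mathbb E[(\phi_1-bU_1)\tilde h(V_1)\mid P,V_{-1}]=0.
$$
Let $h$ range over a countable generating algebra. It follows that, for almost every $(P,V_{-1})$, the function
$$(x,u)\mapsto\phi_1((x,u),V_{-1})-bu$$
agrees $P$-almost everywhere with a function of $x$ alone.

By (R2), the meaning of "$P$-almost everywhere" does not depend on $P$. Since $\sigma_P>0$, at most one number $b$ has this property for a given $V_{-1}$. Therefore **$b$ is a function of $V_{-1}$ alone**.

Given $V_{-1}$, the law of $V_1$ has the same null sets as the populations. Under that law, $r_1$ is orthogonal to functions of $X_1$, and $\mathbb E[r_1U_1\mid V_{-1}]=1$. Thus $\mathbb E[\phi_1r_1\mid V_{-1}]=b$, and
$$
\langle\phi,\ell^*\rangle=\frac n2\mathbb E[\phi_1r_1]=\frac n2\mathbb Eb=n\,\mathbb E[\phi_1w(V_1)]=\langle\phi,\ell_w\rangle .
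$$

**Step 3: a hard family.** Fix $\delta>0$. By Step 2 there are finitely many contaminations $Q_j$ and real numbers $c_j$ such that
$$\ell=\ell_w+\sum_jc_j\ell_{Q_j}\quad\text{satisfies}\quad\|\ell-\ell^*\|\le\delta.$$
For small $\rho$ and $|s|\le\rho$, give $Q_j$ the nonnegative weight $\rho|c_j|+sc_j$, and give the remaining weight to $G$. Then add $sw$ to $u_1$ in every population. The resulting environment $G_s$ has common effect $s$.

Its batch likelihood ratio $\mathcal L_s(Z,V)$ is a polynomial in $(\rho,s)$ with bounded coefficients. Uniformly in $(Z,V)$ and $s$,
$$
\mathcal L_s=1+O(\rho),\qquad \partial_s\mathcal L_s=\ell+O(\rho).
$$
Assignment probabilities cancel in this ratio, so it is the same function under every design.

**Step 4: information.** Reveal all covariates to the procedure, which is free to ignore them. The likelihood ratio of the whole experiment is then the product of the batch ratios, and the batch scores are martingale differences.

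Under $G$ and given the past, the assignment is independent of the $U_i$ given the covariates. Since $\mathbb Er_i^2=\mathbb E[1/v]$,
$$
\mathbb E[(\ell^*)^2\mid\text{past}]\le\frac\Lambda4\sum_i\mathbb Er_i^2=\Lambda I(G). \tag{6}
$$
If $G$ is sign-symmetric, then $f^*=0$ and $v_i$ depends only on $(X_j,|U_j|)_{j\ne i}$. The $r_i$ are then uncorrelated given the covariates, so (6) holds with $\Lambda$ replaced by 1.

Every design has density at most $2^n$ relative to coin flips. The total Fisher information is therefore at most
$$
T\big\{(\sqrt{\Lambda I(G)}+2^{n/2}\delta)^2+O(\rho)\big\}.
$$
Take $\rho=k/\sqrt T$. Each $G_s$ is $(K/\sqrt T)$-close to $G$ for a fixed $K$. Projecting $\hat\tau$ onto $[-\rho,\rho]$ makes its scaled squared error at most $\min\{T(\hat\tau-s)^2,4k^2\}$. The van Trees inequality now gives
$$
\mathcal R(G)\ge\big\{(\sqrt{\Lambda I(G)}+2^{n/2}\delta)^2+\pi^2/k^2\big\}^{-1}.
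$$
Let $k\to\infty$ and then $\delta\to0$. ∎

### A.2 Proof of Theorem 2

**Convergence of the selected rule.** The function $1/v$ is bounded. The listed step functions approximate $f^*$ in $L^2$, and they approximate $1/v$ boundedly in probability. By (3), the infimum of $L$ over the list is $-\mathbb E[1/v]$.

For each of the first $k$ rules, the empirical loss at the true $\tau$ has standard deviation $O(M_k^4/\sqrt t)$, since fourth moments are finite. As $\mathbb E(\tilde\tau-\tau)^2=O(1/t)$, substituting $\tilde\tau$ changes it by $O(M_k^3/\sqrt t)$ in $L^1$. The largest error among the first $k_t$ rules thus has expectation $O(k_tM_{k_t}^4/\sqrt t)\to0$. Hence the expected loss of the selected rule tends to $-\mathbb E[1/v]$.

**Asymptotic linearity.** Let
$$\xi_t=\sum_ia_{ti}(W_{ti}-\tau)=2\sum_ia_{ti}Z_{ti}(U_{ti}-f_{ti}),$$
and let $\xi_t^*$ be the same expression for the rule $(f^*,1/v)$. By (2), $\xi_t-\xi_t^*$ is a martingale difference sequence. By (3), its second moment tends to zero, and $\mathbb E|a_{ti}-1/v_{ti}|\to0$. Therefore
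$$
\sqrt T(\hat\tau-\tau)=\frac{T^{-1/2}\sum_t\xi_t^*}{n\,\mathbb E[1/v]}+o_p(1). \tag{7}
$$
The $\xi_t^*$ are i.i.d. and centered, with finite variance. That variance is positive because (2) gives
$$\mathbb E\Big[\xi^*\sum_jZ_j(U_j-m_P(X_j))\Big]=2n\,\mathbb E[\sigma_P^2/v]>0.$$
Replacing $\tau$ by $\hat\tau$ changes each $\xi_t$ by at most $nM_{k_T}|\hat\tau-\tau|=o_p(1)$. So $T\widehat{\rm se}^2$ is consistent for the limiting variance in (7), which proves validity.

**Risk.** At a reference, $\xi^*=2\sum_iZ_ir_i$ with $Z$ independent of $r$. Its variance is $4n\mathbb E[1/v]$, so the limiting variance in (7) is $1/I(G)$.

Let $G_T$ be any sequence of $(K/\sqrt T)$-close environments, with effects $\tau_T$. The likelihood ratio of $T$ batches has second moment at most $e^{K^2}$, so (7) also holds under $G_T$. By (2),
$$
\mathbb E_{G_T}\xi^*=(\tau_T-\tau)\,n\,\mathbb E_{G_T}[1/v].
$$
Closeness implies that the left side is $O(T^{-1/2})$ and that $\mathbb E_{G_T}[1/v]\to\mathbb E[1/v]$. It also gives convergence of the variance of $\xi^*$ and the Lindeberg condition. Hence $\sqrt T(\hat\tau-\tau_T)\xrightarrow{d}N(0,1/I(G))$ along every such sequence, and $\mathcal R(G)=1/I(G)$.

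**Pairs.** Complete randomization followed by random matching has the same law as random pairing followed by independent coin flips. The $n/2$ pairs are i.i.d. given $P$, and they satisfy (2) because $\mathbb E_P[Z_i(Y_i-Y_j)]=\tau$. Their centered outcome is $(U_i-U_j)/2$, with residual variance $\sigma_P^2/2$. The likelihood ratio of a close environment obeys the same bounds under this design. The preceding proof therefore applies with $n/2$ units. ∎

### A.3 Proof of Theorem 3

Put $\nu=n-d-2$ and $\zeta=\operatorname{tr}(\Sigma A^{-1})$. Regress $U$ on $\tilde X$ using units $2,\dots,n$, obtaining $\hat\beta$ and residual sum of squares $S$. Given the population and the covariates, $S\sim\sigma^2\chi^2_\nu$ is independent of $\hat\beta\sim N(\beta,\sigma^2A^{-1})$.

**Achievability.** For $\nu>4$, take
$$f=\hat\beta^\top\tilde X_1,\qquad a=\frac{\nu-4}{S(1+\zeta)}.$$
Given the other units' covariates, the mean squared prediction error is $\sigma^2(1+\zeta)$. The first two inverse moments of $\chi^2_\nu$ are $1/(\nu-2)$ and $1/\{(\nu-2)(\nu-4)\}$. Therefore
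$$
\mathbb E_P[2a-a^2(U_1-f)^2]=\frac{\gamma}{\sigma^2}\cdot\frac{\nu-4}{\nu-2}.
$$
Identity (3) and Theorem 2 give the lower bound on efficiency in (b).

For (a), use $f=0$, $\zeta=0$ and $S=\sum_{j\ge2}U_j^2$, which has $n-1$ degrees of freedom.

For (c), fit the regression without the pair. There are then $\nu-1$ residual degrees of freedom, and the error of predicting $(U_i-U_j)/2$ is $\frac{\sigma^2}2\{1+\operatorname{tr}(\operatorname{Cov}(X)B^{-1})\}$. The same computation gives $I_{\rm pair}/I_{\rm or}\ge\gamma'(\nu-5)/(\nu-3)$.

**Least favorable references.** Suppose $\nu\ge4$. Draw $\sigma$ from a law with compact support in $(0,\infty)$. Independently set $\beta=k\omega$, where $\omega$ is uniform on $(-1,1)^{d+1}$. This defines a reference, and
$$
v=\mathbb E[\sigma^2\mid V_{-1}]+\operatorname{tr}\{\Sigma\operatorname{Cov}(\beta\mid V_{-1})\}.
$$
Hold $\omega$, $\sigma$, the covariates and the errors fixed, and let $k\to\infty$. After centering at the true $\beta$, the posterior is the flat-prior posterior restricted to cubes that increase to $\mathbb R^{d+1}$. Its second moments converge, so $v\to(1+\zeta)\mathbb E[\sigma^2\mid S]$. Since $1/v$ is uniformly bounded and $S$ is independent of $\zeta$,
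$$
\frac{I(G)}{I_{\rm or}(G)}\longrightarrow\gamma\,\frac{\mathbb E\{1/\mathbb E[\sigma^2\mid S]\}}{\mathbb E\sigma^{-2}}
=\gamma\,\tilde{\mathbb E}\left[\frac{\tilde{\mathbb E}[\sigma^2\mid S]^2}{\tilde{\mathbb E}[\sigma^4\mid S]}\right]. \tag{8}
$$
Tildes denote the prior reweighted by $\sigma^{-2}$.

Choose the reweighted law of $\sigma^{-2}$ to be $\mathrm{Gamma}(\alpha,1)$ truncated to $[1/j,j]$. Without truncation, the posterior is Gamma with shape $\alpha+\nu/2>2$, and the ratio in (8) equals
$$\frac{\alpha+\nu/2-2}{\alpha+\nu/2-1}.$$
As $j\to\infty$, the truncated ratios lie in $[0,1]$ and converge pointwise, while the law of $S$ converges in total variation. Letting $j\to\infty$ and then $\alpha\downarrow0$ gives
$$
\inf_G\frac{I(G)}{I_{\rm or}(G)}\le\gamma\,\frac{\nu-4}{\nu-2}.
$$
This infimum is zero at $\nu=4$, and hence for every smaller $n$ by the monotonicity noted after (4).

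Applying Theorem 1 with $\Lambda=n$, $\Lambda=1$ and $\Lambda=n/(n-1)$ proves the upper bounds in (b) and (c). For (a), fix $\beta=0$ and repeat the scale argument with $n-1$ degrees of freedom. Those references are sign-symmetric, so the bound holds for every design. ∎

### A.4 Proof of Theorem 4

**Below the threshold.** Choose $p\in(1/2,p_\kappa)$ such that $Rp^{n/2}$ grows at least exponentially in $n$. Let $P_1$ be uniform on $\{-1,1\}$, and let
$$P_2=pP_1+(1-p)\delta_{\sqrt R}.$$
The variance of $P_2$ is $\sigma_2^2=p+p(1-p)R$. Its kurtosis tends to $1/\{p(1-p)\}-3$, which is less than $\kappa$ because $p_\kappa(1-p_\kappa)=1/(\kappa+3)$. Both laws thus belong to $\mathcal B$ for large $n$.

Put $m=n-1$. Give $P_1$ probability $\omega=p^{m/2}/2$ and $P_2$ the rest. If some other unit equals $\sqrt R$, then $v=\sigma_2^2$. Otherwise $v$ is at least $\sigma_2^2$ times the posterior probability of $P_2$. Hence
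$$
\mathbb E[1/v]\le\frac1{\sigma_2^2}+\frac{(\omega+p^m)^2}{(1-\omega)p^m\sigma_2^2}\le\frac6{\sigma_2^2},\qquad \mathbb E\sigma_P^{-2}\ge\omega .
$$
To satisfy (R2), give $P_1$ an arbitrarily small mass at $\sqrt R$. It remains in $\mathcal B$, and both expectations are continuous in that mass. Theorem 1 with $\Lambda=n$ yields
$$
e(\mathcal B)\le\frac{12\,n}{p(1-p)\,R\,p^{m/2}}\longrightarrow0 .
$$

**A small-variance estimate.** Let $\hat s$ be the empirical variance, with divisor $m$, of $m$ i.i.d. copies of a variable $\xi$ with mean 0, variance 1 and $\mathbb E\xi^4\le\kappa$. We claim that for every $p>p_\kappa$ there is $\varepsilon>0$ such that, uniformly over these laws,
$$
\Pr(\hat s<\varepsilon^2)=O(p^m). \tag{9}
$$

Let $x_0\in(0,1)$ solve $(1-x_0^2)^2=(\kappa-1)x_0^2$, so that $p_\kappa=1/(1+x_0^2)$. Cantelli's inequality applied to $\xi^2$ gives
$$\Pr(|\xi|\le x_0)\le\frac{\kappa-1}{\kappa-1+(1-x_0^2)^2}=p_\kappa.$$
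An interval of length $4\sqrt\varepsilon<x_0$ either lies in $[-x_0,x_0]$, or lies on one side of zero at distance at least $x_0-4\sqrt\varepsilon$. In the second case apply Cantelli's inequality to $\xi$. In both cases the interval has probability at most
$$q_\varepsilon=\frac1{1+(x_0-4\sqrt\varepsilon)^2}.$$

If $\hat s<\varepsilon^2$, at least $k=\lceil(1-\varepsilon)m\rceil$ observations lie within $\sqrt\varepsilon$ of the sample mean. They then lie within $2\sqrt\varepsilon$ of the first of them. This event has probability at most $\binom mkq_\varepsilon^{k-1}$. As $\varepsilon\downarrow0$, $q_\varepsilon\to p_\kappa$ and the exponential rate of the binomial coefficient tends to zero. This proves (9).

**Above the threshold: achievability.** Let $s^2$ be the empirical variance of the $U$-values of the $m=n-2$ units outside a pair, and put $a=1/\max(s^2,1)$. The paired rule with predictor zero and weight $2a$ gives, by (3),
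$$
\frac{I_{\rm pair}(G)}{I_{\rm or}(G)}\ge1-\sup_{P\in\mathcal B}\mathbb E_P(1-\sigma_P^2a)^2 .
$$
Choose $p>p_\kappa$ such that $R^2p^n$ decays exponentially, and take $\varepsilon$ from (9). Fix a small $\delta>0$ and write $\hat s=s^2/\sigma_P^2$. Since $1\le\sigma_P^2\le R$,
$$
\mathbb E_P(1-\sigma_P^2a)^2\le\frac{\mathbb E(\hat s-1)^2}{(1-\delta)^2}+\varepsilon^{-4}\Pr(\hat s<1-\delta)+R^2\Pr(\hat s<\varepsilon^2).
$$
In standardized units, $\hat s=\overline{\xi^2}-\bar\xi^{\,2}$ and $\mathbb E\bar\xi^{\,4}=O(m^{-2})$. Therefore $\mathbb E(\hat s-1)^2\le(\kappa-1+o(1))/m$.

The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the Chernoff bound
$$\Pr(\overline{\xi^2}<1-\delta/2)\le e^{-m\delta^2/(8\kappa)}.$$
Together with Markov's inequality for $\bar\xi^{\,4}$, this makes the second term $O(m^{-2})$. The third term is exponentially small by (9). All these bounds are uniform in $P$. Letting $\delta\downarrow0$ and applying Theorem 2 gives
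$$e_{\rm CR}(\mathcal B)\ge1-\frac{\kappa-1+o(1)}n.$$

**Above the threshold: optimality.** Let $U$ equal $\pm\sqrt\kappa$ with probability $q/2$ each, and zero otherwise. Its variance is $\kappa q$ and its kurtosis is $1/q$. For small $\delta$, these laws belong to $\mathcal B$ whenever $q\in[1/\kappa,1/\kappa+\delta]$.

Let $\tilde G$ be the squared-cosine prior on this interval. The corresponding $G$ is a sign-symmetric reference. By (4) and the van Trees inequality for $\psi(q)=1/q$,
$$
1-\frac{I(G)}{I_{\rm or}(G)}\ \ge\ \kappa^{-2}\inf_a\tilde{\mathbb E}(\kappa a-1/q)^2\ \ge\ \frac{\kappa^{-2}(\tilde{\mathbb E}q^{-2})^2}{(n-1)\,\tilde{\mathbb E}[1/\{q(1-q)\}]+4\pi^2/\delta^2}.
$$
Multiply by $n$, let $n\to\infty$, and then let $\delta\downarrow0$. The right side tends to $\kappa-1$. The sign-symmetric case of Theorem 1 gives $e(\mathcal B)\le1-(\kappa-1-o(1))/n$. Since $e_{\rm CR}\le e$, part (b) follows. ∎
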